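\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{A Short Derivation of Algebraic Solutions\\ to Minimax Location Problems\\ with Chebyshev Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\maketitle

\begin{abstract}
A short self-contained proof is given for Krivulin's minimization theorem in idempotent algebra and for the resulting closed-form solutions of minimax location problems with Chebyshev distance. Optimality follows from a single componentwise comparison with the proposed solution. Equality constraints are solved by deleting redundant terms from a finite sum, without spectral theory or saturation graphs. The argument applies whenever the feasible set is nonempty, whether or not the constraint matrix is irreducible. A two-dimensional example is included.
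\end{abstract}

\section{Introduction}

Minimax location problems ask for a point whose largest distance to a finite set of given points is as small as possible. On the plane, many of them have long been solved by geometric constructions \cite{Elzinga72}. When distance is measured in the Chebyshev metric, idempotent algebra \cite{CuninghameGreen79,Baccelli92,Butkovic10} supplies explicit solutions in every dimension.

The main theorem of Krivulin \cite[Theorem~3]{Krivulin12} gives the minimum and a minimizer of the function
$$
(A\bm{x})^{-}\bm{b}\oplus\bm{c}^{-}A\bm{x}
$$
over an idempotent semifield. Combined with general solutions of $A\bm{x}=\bm{x}$ and $A\bm{x}\leq\bm{x}$, which are quoted there from earlier work, it solves an unconstrained and two constrained location problems \cite[Theorems~5--7]{Krivulin12}. Boundary constraints are added in \cite{KrivulinZimmermann13}. For inequality constraints, all solutions are found in \cite{Krivulin14}, without irreducibility, by solving a parametrized system of inequalities; see also \cite{Krivulin18}.

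The form of the minimizer is classical: one takes the greatest approximation from below and shifts it by half of its error. For $\bm{b}=\bm{c}$ this goes back to Cuninghame-Green \cite{CuninghameGreen79} (see \cite[Chapter~3]{Butkovic10}), and it is also the subdominant method of Chepoi and Fichet \cite{Chepoi00}. The short proofs of optimality known to us rescale an arbitrary competitor by its own error, so that it becomes an approximation from below, and then extract a lower bound on that error. In \cite{Krivulin12} this takes a chain of multiplications and pseudo-inversions that ends in a quadratic inequality. Variants appear in \cite[Theorem~2]{Krivulin13} and \cite[Lemma~5.4]{Bernstein17}.

The general solution of $A\bm{x}=\bm{x}$ is the description of the eigenspace in max-plus spectral theory \cite{CuninghameGreen79,Baccelli92,Butkovic10}; further references are given in \cite{Akian04}. The usual proof attaches a saturation graph to a solution, follows a path in it from each node to a cycle, shows that the cycle is critical, and reconstructs the solution from the weights of these paths.

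In this paper, both steps are shortened. At the proposed minimizer $\bm{x}_{0}$, the two terms of the objective function are equal. If $\bm{x}\leq\bm{x}_{0}$, the first term is no smaller at $\bm{x}$, and otherwise the second term is larger. No rescaling or derivation of a bound is needed. The second case is, in substance, the known proof that $\bm{x}_{0}$ is the greatest minimizer \cite[Lemma~5.4(3)]{Bernstein17}; the observation here is that it makes a separate proof of optimality unnecessary. To solve $A\bm{x}=\bm{x}$, we expand $\bm{x}$ in the columns of $A\oplus\cdots\oplus A^{n}$ and delete redundant terms. One inequality then shows that only critical columns remain. The contribution lies in these two arguments. The formulas are those of \cite{Krivulin12}, and no cited result is used in the proofs.

Section~\ref{S-DN} fixes the notation, and Section~\ref{S-PR} solves the constraints. The main theorem is proved in Section~\ref{S-OP}, which does not depend on Section~\ref{S-PR}. The location problems are treated in Sections~\ref{S-ULP} and~\ref{S-CLP}.

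\section{Definitions and Notations}\label{S-DN}

We recall the part of the setting of \cite{Krivulin12} that is needed below.

\subsection{Idempotent Semifield}

Let $(\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes)$ be a commutative semiring with idempotent addition in which $\mathbb{X}_{+}=\mathbb{X}\setminus\{\mathbb{0}\}$ is a multiplicative group and square roots exist. The sign $\otimes$ is omitted. As in \cite{Krivulin12}, the semifield is linearly ordered, both operations are isotone, and $y\leq x\oplus y$. Then $x\leq y$ gives $y\leq x\oplus y\leq y\oplus y=y$, so a finite sum is equal to its largest term. Inversion reverses the order on $\mathbb{X}_{+}$.

The location problems use $\mathbb{R}_{\max,+}=(\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+)$, where $x^{-1}$ and $\sqrt{x}$ stand for the ordinary $-x$ and $x/2$.

\subsection{Vectors and Matrices}

Vectors and matrices over $\mathbb{X}$ are added and multiplied by the usual formulas and compared entry by entry. The identity matrix is $I$, and $\tr A$ is the sum of the diagonal entries of $A$. The span of a matrix is the set of linear combinations of its columns, with the empty sum taken to be zero. A square matrix is irreducible if no simultaneous permutation of rows and columns makes it block-triangular.

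We call a vector regular when all its entries are nonzero, and a matrix regular when each row contains a nonzero entry. A regular matrix maps regular vectors to regular vectors.

The pseudo-inverse $\bm{x}^{-}$ is obtained by transposing $\bm{x}$ and inverting its nonzero entries. For a regular vector $\bm{y}$, we have $\bm{y}^{-}\bm{y}=\mathbb{1}$ and
\begin{equation}
\bm{y}^{-}\bm{x}\leq\lambda
\quad\Longleftrightarrow\quad
\bm{x}\leq\lambda\bm{y},
\label{E-Order}
\end{equation}
since both sides say that $y_{i}^{-1}x_{i}\leq\lambda$ for all $i$.

\section{Preliminary Results}\label{S-PR}

For a matrix $A\in\mathbb{X}^{n\times n}$, put
$$
A^{\ast}=I\oplus A\oplus\cdots\oplus A^{n-1},
\qquad
H=AA^{\ast},
\qquad
\Tr(A)=\tr H.
$$
The matrix $H=(h_{ij})$ is denoted by $A^{\times}$ in \cite{Krivulin12}. Its column $\bm{h}_{k}$ is called critical if $h_{kk}=\mathbb{1}$, and the critical columns form the matrix $A^{+}$. In \cite{Krivulin12}, columns that are linear combinations of the remaining ones are then removed from $A^{+}$. This does not change the span, and everything below holds for either version.

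The following statement is classical. The first paragraph of the proof is the standard argument for an inequality of Carr\'e \cite{Carre71}; the last paragraph replaces the saturation graph.

\begin{lemma}\label{L-Span}
If $\Tr(A)\leq\mathbb{1}$, then:
\begin{enumerate}
\item[(i)] the solutions of $A\bm{x}\leq\bm{x}$ form the span of $A^{\ast}$;
\item[(ii)] the solutions of $A\bm{x}=\bm{x}$ form the span of $A^{+}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each term $a_{i_{0}i_{1}}\cdots a_{i_{n-1}i_{n}}$ of an entry of $A^{n}$, two of the indices $i_{0},\ldots,i_{n}$ coincide. The factors between them have product at most $\Tr(A)\leq\mathbb{1}$, and deleting these factors leaves a term of the same entry of a lower power. Hence $A^{n}\leq A^{\ast}$, that is,
\begin{equation}
I\oplus H=A^{\ast}.
\label{E-Star}
\end{equation}

(i) By \eqref{E-Star}, $AA^{\ast}\leq A^{\ast}$, so the span of $A^{\ast}$ consists of solutions. Conversely, iterating $A\bm{x}\leq\bm{x}$ gives $\bm{x}=A^{\ast}\bm{x}$. In particular, $A^{\ast}A^{\ast}=A^{\ast}$, and thus $H^{2}\leq HA^{\ast}=H$.

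(ii) By \eqref{E-Star}, a critical column $\bm{h}_{k}$ is also column $k$ of $A^{\ast}$. Therefore $A\bm{h}_{k}=\bm{h}_{k}$, and the span of $A^{+}$ consists of solutions.

Conversely, let $A\bm{x}=\bm{x}$. Then $\bm{x}=H\bm{x}$, so there is a minimal set $K$ of indices for which
$$
\bm{x}=\bigoplus_{k\in K}x_{k}\bm{h}_{k}.
$$
Take $k\in K$; by minimality, $x_{k}\ne\mathbb{0}$. Entry $k$ of the sum gives $x_{k}=x_{l}h_{kl}$ for some $l\in K$, and then $H^{2}\leq H$ yields
$$
x_{k}\bm{h}_{k}=x_{l}h_{kl}\bm{h}_{k}\leq x_{l}\bm{h}_{l}.
$$
If $l\ne k$, the term $x_{k}\bm{h}_{k}$ could be deleted. So $l=k$, and $h_{kk}=\mathbb{1}$.
\end{proof}

Irreducibility serves only to guarantee that the equation has a regular solution.

\begin{corollary}\label{C-Irreducible}
If $A$ is irreducible and $\Tr(A)=\mathbb{1}$, then $A^{+}$ is regular.
\end{corollary}
\begin{proof}
Since $\tr H=\mathbb{1}$, there is a critical column $\bm{x}$. It is nonzero and satisfies $A\bm{x}=\bm{x}$, so $a_{ij}=\mathbb{0}$ whenever $x_{i}=\mathbb{0}$ and $x_{j}\ne\mathbb{0}$. A zero entry in $\bm{x}$ would thus make $A$ reducible. Hence the span of $A^{+}$ contains a regular vector, and $A^{+}$ has no zero row.
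\end{proof}

\section{Optimization Problems}\label{S-OP}

Let $A\in\mathbb{X}^{m\times n}$ be a regular matrix and $\bm{b},\bm{c}\in\mathbb{X}^{m}$ be regular vectors. We minimize the function
$$
f(\bm{x})=(A\bm{x})^{-}\bm{b}\oplus\bm{c}^{-}A\bm{x}
$$
over $\mathbb{X}_{+}^{n}$, and also over the set $D\supseteq\mathbb{X}_{+}^{n}$ of all $\bm{x}$ for which $A\bm{x}$ is regular. The next result contains \cite[Theorem~3]{Krivulin12}.

\begin{theorem}\label{T-Main}
For regular $A$, $\bm{b}$ and $\bm{c}$, define
$$
\Delta=\sqrt{(A(\bm{c}^{-}A)^{-})^{-}\bm{b}},
\qquad
\bm{x}_{0}=\Delta(\bm{c}^{-}A)^{-}.
$$
Then $\bm{x}_{0}\in D$ and
$$
\min_{\bm{x}\in\mathbb{X}_{+}^{n}}f(\bm{x})
=
\min_{\bm{x}\in D}f(\bm{x})
=
f(\bm{x}_{0})
=
\Delta.
$$
\end{theorem}
\begin{proof}
Zero columns of $A$ may be deleted, since they affect neither $A\bm{x}$ nor $\Delta$, and the corresponding entries of $\bm{x}$ can be chosen freely. Then $\bm{u}=(\bm{c}^{-}A)^{-}$ and $A\bm{u}$ are regular, $\Delta^{2}=(A\bm{u})^{-}\bm{b}\ne\mathbb{0}$, and
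$$
f(\bm{x})=(A\bm{x})^{-}\bm{b}\oplus\bm{u}^{-}\bm{x}.
$$
At the regular vector $\bm{x}_{0}=\Delta\bm{u}$, both terms are equal to $\Delta$.

Let $\bm{x}\in D$. If $\bm{x}\leq\bm{x}_{0}$, then $(A\bm{x})^{-}\bm{b}\geq(A\bm{x}_{0})^{-}\bm{b}=\Delta$. Otherwise $x_{j}>\Delta u_{j}$ for some $j$, and so $\bm{u}^{-}\bm{x}>\Delta$.
\end{proof}

The further properties of the minimizers given in \cite[Corollary~1]{Krivulin12} are included in the next statement.

\begin{corollary}\label{C-Main}
In the setting of Theorem~\ref{T-Main}:
\begin{enumerate}
\item[(i)] a vector $\bm{x}\in D$ is a minimizer if and only if $\Delta^{-1}\bm{b}\leq A\bm{x}\leq\Delta\bm{c}$;
\item[(ii)] $A\bm{v}=\bm{b}$ implies $f(\Delta^{-1}\bm{v})=\Delta$, and $A\bm{v}=\bm{c}$ implies $f(\Delta\bm{v})=\Delta$;
\item[(iii)] every minimizer $\bm{x}$ satisfies $A\bm{x}\leq A\bm{x}_{0}$.
\end{enumerate}
\end{corollary}
\begin{proof}
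By \eqref{E-Order}, the double inequality in (i) says that $f(\bm{x})\leq\Delta$. The interval it defines contains $A\bm{x}_{0}$, and hence contains its own end points, which gives (ii). Finally, a minimizer cannot fall under the second case in the proof of the theorem, which gives (iii).
\end{proof}

For $A=I$, we obtain $\Delta=\sqrt{\bm{c}^{-}\bm{b}}$ and the set of minimizers $\Delta^{-1}\bm{b}\leq\bm{x}\leq\Delta\bm{c}$, as in \cite[Theorem~4]{Krivulin12}.

\section{Unconstrained Location Problem}\label{S-ULP}

Let $\rho(\bm{r},\bm{x})=\max_{j}|r_{j}-x_{j}|$ be the Chebyshev distance on $\mathbb{R}^{n}$. For points $\bm{r}_{1},\ldots,\bm{r}_{m}\in\mathbb{R}^{n}$ and real addends $w_{1},\ldots,w_{m}$, the function to be minimized is
$$
\varphi(\bm{x})=\max_{1\leq i\leq m}(\rho(\bm{r}_{i},\bm{x})+w_{i}).
$$

From now on, $\mathbb{X}=\mathbb{R}_{\max,+}$, so that $\mathbb{R}^{n}$ is the set of regular vectors and $\rho(\bm{r},\bm{x})=\bm{x}^{-}\bm{r}\oplus\bm{r}^{-}\bm{x}$. Collecting terms as in \cite{Krivulin12} gives
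$$
\varphi(\bm{x})=\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x},
\qquad
\bm{p}=\bigoplus_{i=1}^{m}w_{i}\bm{r}_{i},
\qquad
\bm{q}^{-}=\bigoplus_{i=1}^{m}w_{i}\bm{r}_{i}^{-}.
$$

Both $\bm{p}$ and $\bm{q}$ are regular, and the case $A=I$ above becomes \cite[Theorem~5]{Krivulin12}.

\begin{theorem}\label{T-Unconstrained}
The least value of $\varphi$ on $\mathbb{R}^{n}$ is $\Delta=\sqrt{\bm{q}^{-}\bm{p}}$, and it is taken exactly when
$$
\Delta^{-1}\bm{p}\leq\bm{x}\leq\Delta\bm{q}.
$$
\end{theorem}

\section{Constrained Location Problems}\label{S-CLP}

Let $a_{ij}\in\mathbb{R}\cup\{-\infty\}$ for $i,j=1,\ldots,n$. We now require either that $\max_{j}(a_{ij}+x_{j})=x_{i}$ for all $i$, or that $\max_{j}(a_{ij}+x_{j})\leq x_{i}$ for all $i$.

\subsection{Algebraic Representation and Solution}

With $A=(a_{ij})$, the two feasible sets are
$$
S_{0}=\{\bm{x}\in\mathbb{R}^{n}\mid A\bm{x}=\bm{x}\},
\qquad
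S_{1}=\{\bm{x}\in\mathbb{R}^{n}\mid A\bm{x}\leq\bm{x}\}.
$$

In view of Corollary~\ref{C-Irreducible}, the next result contains \cite[Theorems~6 and~7]{Krivulin12}.

\begin{theorem}\label{T-Constrained}
Let $\Tr(A)\leq\mathbb{1}$, and consider either of the cases:
\begin{enumerate}
\item[(i)] $S=S_{0}$ and $G=A^{+}$, where $A^{+}$ is assumed to be regular;
\item[(ii)] $S=S_{1}$ and $G=A^{\ast}$.
\end{enumerate}
Then the least value of $\varphi$ on $S$ and the greatest minimizer are
$$
\Delta=\sqrt{(G(\bm{q}^{-}G)^{-})^{-}\bm{p}},
\qquad
\bm{x}=\Delta G(\bm{q}^{-}G)^{-}.
$$
\end{theorem}
\begin{proof}
Since $A^{\ast}\geq I$, the matrix $G$ is regular in both cases. By Lemma~\ref{L-Span}, the set $S$ consists of the regular vectors of the form $G\bm{y}$. Apply Theorem~\ref{T-Main} and Corollary~\ref{C-Main}(iii) to $\varphi(G\bm{y})=(G\bm{y})^{-}\bm{p}\oplus\bm{q}^{-}G\bm{y}$.
\end{proof}

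The hypotheses exclude only infeasible problems. Indeed, a regular solution of $A\bm{x}\leq\bm{x}$ satisfies $h_{kk}x_{k}\leq x_{k}$ for all $k$, which forces $\Tr(A)\leq\mathbb{1}$. If it lies in $S_{0}$, then $A^{+}$ is regular by Lemma~\ref{L-Span}.

\subsection{An Example}

Take two points on the plane with $w_{1}=w_{2}=0$, and a reducible matrix:
$$
\bm{r}_{1}=\begin{pmatrix}0\\3\end{pmatrix},
\qquad
\bm{r}_{2}=\begin{pmatrix}2\\9\end{pmatrix},
\qquad
A=\begin{pmatrix}0&-\infty\\1&-2\end{pmatrix}.
$$
Here $\bm{p}=\bm{r}_{2}$, $\bm{q}=\bm{r}_{1}$, $H=A$, $\Tr(A)=0=\mathbb{1}$, and
$$
A^{+}=\begin{pmatrix}0\\1\end{pmatrix},
\qquad
A^{\ast}=\begin{pmatrix}0&-\infty\\1&0\end{pmatrix}.
$$

Under the equality constraints, $A^{+}(\bm{q}^{-}A^{+})^{-}=(0,1)^{T}$, and Theorem~\ref{T-Constrained} gives $\Delta=4$ and $\bm{x}=(4,5)^{T}$. The two cases in the proof of Theorem~\ref{T-Main} can be seen directly. In ordinary notation, the feasible points are $(t,t+1)^{T}$, and the objective function is $\max(8-t,t)$. Its first term is at least $4$ when $t\leq4$, and its second term exceeds $4$ otherwise.

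Under the inequality constraints, $A^{\ast}(\bm{q}^{-}A^{\ast})^{-}=(0,3)^{T}$, which gives $\Delta=3$ and $\bm{x}=(3,6)^{T}$.

\end{document}
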